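\documentclass[11pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{thm}[prop]{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\Leb}{\mathrm{Leb}}
\DeclareMathOperator{\sort}{sort}

\begin{document}

\title{\bf A Converse to Burke's Theorem for FIFO Queues with Stationary
Ergodic Input}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a stable FIFO queue in equilibrium, with $k<\infty$ servers, an
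unlimited buffer, and i.i.d.\ positive service times of finite mean. The input
is an arbitrary stationary ergodic stream, independent of the services. We prove
that if the departure process is Poisson, then the queue is M/M/$k$: the services
are exponential and the input is Poisson. When $k\geq 2$ and the services are not
constant, it is enough that the departures form a renewal process. It follows that
a tandem of such queues has a Poisson output only if its input is Poisson and all
its services are exponential. We also obtain that the instants of beginning of
services of a stable M/GI/$k$ queue never form a Poisson process.
\end{abstract}

\renewcommand\abstractname{R\'esum\'e}
\begin{abstract}
On consid\`ere une file FIFO stable \`a l'\'equilibre, \`a $k<\infty$ serveurs et
de capacit\'e illimit\'ee, dont les services sont i.i.d., strictement positifs et
int\'egrables. L'entr\'ee est un flot stationnaire ergodique quelconque,
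ind\'ependant des services. On montre que si les d\'eparts forment un processus de
Poisson, la file est de type M/M/$k$. Lorsque $k\geq 2$ et que les services ne sont
pas constants, il suffit qu'ils forment un processus de renouvellement. On en
d\'eduit l'\'enonc\'e analogue pour les files en tandem. Enfin, les d\'ebuts de
service d'une file M/GI/$k$ stable ne forment jamais un processus de Poisson.
\end{abstract}

\smallskip
{\noindent\bf AMS classification (2020):} 60K25, 60K05, 60G55.

\section{Introduction}

The G/GI/$k$ queue has $k$ identical servers, an unlimited buffer and the
First-In-First-Out discipline. Its inter-arrival times form a stationary ergodic
sequence, and its service times are i.i.d.\ and independent of the arrivals. This
is the natural model for a station inside a tandem network, whose input has been
shaped by the previous stations and need not be a renewal process. Throughout, $k$
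is finite, the services are positive with finite mean, and the queue is stable and
in equilibrium. Burke's Theorem \cite{burk} states that in the special case M/M/$k$,
the departure process is Poisson. It is the reason why exponential stations in
tandem can be analyzed one at a time.

We ask whether any other G/GI/$k$ queue has this property. Since the input is free,
one could hope to choose its correlations, or its batches, so as to compensate for a
non-exponential service law. One could also hope that an exponential station turns
some non-Poisson input into a Poisson stream.

We show that neither can happen. \emph{If the output of a G/GI/$k$ queue is Poisson,
then the services are exponential and the input is Poisson. For $k\geq 2$ and
non-constant services, the same conclusion holds if the output is merely a renewal
process} (Theorem~\ref{main}). No density and no moment beyond the first is assumed.
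Because the theorem identifies the input, it can be applied repeatedly, going
upstream in a tandem (Corollary~\ref{tandem}). For a single server with a renewal
output which is not Poisson, we get only a necessary condition: the service law is
a point mass or an exponential tilt of the inter-departure law.

The proof has two independent halves. First we change the probability measure so as
to accelerate the departures. As long as the departure rate does not exceed the
capacity of the servers, this distorts the arrivals but leaves the services
asymptotically unchanged. When the two rates are equal the servers never rest, and
the unknown input disappears from the problem (Section~\ref{se-tilt}). The tilted
output is then a superposition of $k$ renewal processes, which identifies the service
law (Section~\ref{se-serv}). In the second half the services are exponential, and we
recover the law of the input from the joint densities of the departure instants
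(Section~\ref{se-arr}).

Our starting point was an observation of Draief and Mairesse \cite{DM}. From the law
of a service according to its position in a busy period, they deduced that the
beginnings of services in the M/M/1 queue are not Poisson, although the ends of
services are. Our change of measure treats the two point processes together, and
extends their observation to every M/GI/$k$ queue (Corollary~\ref{begin}).

Converses to Burke's Theorem have a long history, surveyed in \cite{dale76}. The
published ones that we know all restrict the input. An M/GI/1 queue with a renewal
output is M/M/1 \cite{finc,DFM}, and so is a GI/M/1 queue with a renewal output
\cite{dale68}. Berman and Westcott \cite{BeWe} showed, for a large class of systems
with renewal input, that a renewal output must have the law of the input. For
exponential services, Anantharam \cite{anan} proved that a stationary ergodic input
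which has the same law as its output is Poisson. This does not cover
Section~\ref{se-arr}, where the two laws are not assumed equal. On the other side,
the output of the M/GI/$\infty$ queue is always Poisson \cite{mira}, that of a
G/GI/$k$ queue with many busy servers is approximately Poisson \cite{whit}, and the
geometric single server queue has a renewal output, see \cite{DMO}. So the
restrictions $k<\infty$ and $k\geq 2$ above are needed.

Exponential tilts of the service law appear in the work of Ganesh, O'Connell and
Prabhakar \cite{GOP} on rate functions preserved by a single server. The use of
relative entropy to pass from rate functions to local laws is in the spirit of
Csisz\'ar \cite{csis}. Lemma~\ref{le-super} is a variant of classical results on
superpositions \cite{stor,samu,ferr}. We prove it because our delays may be dependent
and our laws arithmetic.

\section{The Queue in Equilibrium}\label{se-model}

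We write $\N=\{0,1,\dots\}$, $\N^*=\N\setminus\{0\}$ and $x^+=\max(x,0)$. For
$v\in\R^k$, we denote by $\sort(v)$ the nondecreasing rearrangement of $v$ and by
$|v|$ the sum of its coordinates. A scalar is subtracted from a vector coordinate by
coordinate.

Let $(\tau_n)_{n\in\Z}$ be a stationary ergodic sequence of nonnegative variables
with mean $1/\lambda\in(0,\infty)$. Customer $n$ arrives at $A_n$, where $A_0=0$ and
$A_{n+1}=A_n+\tau_n$. Simultaneous arrivals are allowed. The services
$(\sigma_n)_{n\in\Z}$ are i.i.d.\ and independent of $(\tau_n)_n$. Their law $G$ is
carried by $(0,\infty)$ and has mean $m$. We set $\bar G(x)=G((x,\infty))$ and
$\kappa=m/k$, and we assume the stability condition $\kappa<1/\lambda$.

Let $V_n=(V_n^1\leq\dots\leq V_n^k)$ be the instants at which the servers finish
with the customers numbered less than $n$. The dynamics are
\begin{equation}\label{eq-kw}
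D_n=V_n^1,\qquad B_n=\max(A_n,D_n),\qquad
V_{n+1}=\sort(B_n+\sigma_n,V_n^2,\dots,V_n^k)\:.
\end{equation}
Customer $n$ begins service at $B_n$ and has \emph{exit time} $B_n+\sigma_n$. Its
server was previously idle for a time $I_n=B_n-D_n$.

By \emph{equilibrium} we mean Loynes' regime: the increasing limit, as $N\to\infty$,
of the solutions started from $V_{-N}=(-\infty,\dots,-\infty)$. It is finite, because
$(V_n-A_n)^+$ is the Kiefer--Wolfowitz workload vector of a stable queue, see
\cite{loyn} or \cite[Chapter 2]{BaBr}. The sequence $(\tau_n,\sigma_n,V_n-A_n)_n$ is
stationary and ergodic. The vector $V_n$ consists of the $k$ largest exit times of the
customers $j<n$, and $(D_n)_n$ lists all the exit times in nondecreasing order. It is
the \emph{departure process}. The gaps of $(D_n)_n$ and of $(B_n)_n$ are nonnegative,
with mean $1/\lambda$.

A sequence of points is called a \emph{renewal process} if its gaps are i.i.d., and a
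\emph{Poisson process} if they are moreover exponential. By the Palm correspondence
\cite[Chapter 1]{BaBr}, this agrees with the usual meaning for the time-stationary
version of the queue.

Let $\cF_n$ be generated by all the $\tau_j$ and by the $\sigma_j$, $j<n$. Then $V_n$
and $B_n$ are $\cF_n$-measurable, and they are nondecreasing functions of each
$\sigma_j$. From \eqref{eq-kw} and the description of $V_n$, we get
\begin{equation}\label{eq-basic}
|V_{n+1}|-|V_n|=I_n+\sigma_n,\qquad
D_n\leq B_n<\min_{n\leq j<n+k}(B_j+\sigma_j)\leq D_{n+k}\:.
\end{equation}

\begin{lem}\label{le-bound}
For $p<n$ and $M=\max_{p\leq j<n}\sigma_j$, we have
\[
B_n\leq\max\Big\{V_p^k+\frac1k\sum_{j=p}^{n-1}\sigma_j\:,\;
M+\max_{p\leq i\leq n}\Big(A_i+\frac1k\sum_{j=i}^{n-1}\sigma_j\Big)\Big\}\:.
\]
\end{lem}

\begin{proof}
If $I_n>0$ then $B_n=A_n$. Otherwise $B_n\leq|V_n|/k$. If in addition $I_j=0$ for
$p\leq j<n$, we conclude by \eqref{eq-basic}. If not, let $i<n$ be the last index with
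$I_i>0$. Then $B_i=A_i$ and
$|V_n|=A_i+V_i^2+\dots+V_i^k+\sum_{j=i}^{n-1}\sigma_j$. Each coordinate of $V_i$ is
either a coordinate of $V_p$, or an exit time $B_j+\sigma_j\leq A_i+M$ with
$p\leq j<i$. The bound follows.
\end{proof}

\section{Tilting the Output}\label{se-tilt}

In this section, $(T_n)_n$ is one of the two sequences $(D_n)_n$ and $(B_n)_n$. In both
cases
\begin{equation}\label{eq-inter}
T_{n-k}\leq D_n\leq T_n\leq B_n\leq T_{n+k},\qquad A_n\leq T_{n+k}\:.
\end{equation}
\emph{We assume that the gaps $\delta_n=T_{n+1}-T_n$ are i.i.d., with law $H$.} We use
repeatedly Chernoff's bound for the lower tail of a sum of i.i.d.\ nonnegative
variables, which requires no moment condition.

\begin{lem}\label{le-exp}
There exist $C,\gamma>0$ such that $\bar G(x)\leq Ce^{-\gamma x}$ for all $x\geq 0$.
\end{lem}

\begin{proof}
Otherwise $\log G((x,x+1])=o(x)$ along a sequence of integers $x\to\infty$. Choose
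$\varepsilon>0$ with $\kappa+2\varepsilon<1/\lambda$. Set $N=\lfloor\lambda x/2\rfloor$
and $Z=\max(V_0^k,A_{k-1})$. The three events
\[
\{Z+1\leq\varepsilon N,\ A_{k+N}\leq x\},\quad
\{\sigma_0,\dots,\sigma_{k-1}\in(x,x+1]\},\quad
\Big\{\frac1k\sum_{j=k}^{k+N-1}\sigma_j\leq(\kappa+\varepsilon)N\Big\}
\]
are independent. The first and the third have probability tending to $1$, so the
intersection has probability $e^{-o(N)}$.

For $0\leq j<k$, the vector $V_j$ still contains a coordinate of $V_0$, hence
$0\leq B_j\leq Z$. On the intersection, we deduce that $x<D_k\leq V_k^k\leq x+Z+1$. In
particular $I_j=0$ and $T_j=D_j$ for $k\leq j\leq k+N$. By \eqref{eq-basic},
\[
T_{k+N}-T_k\leq V_k^k+(\kappa+\varepsilon)N-x\leq(\kappa+2\varepsilon)N\:.
\]
By Chernoff's bound, this inequality has a probability which is exponentially small in
$N$, a contradiction.
\end{proof}

For $\theta\geq 0$, define
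\[
\varphi(\theta)=\int e^{-\theta x}H(dx),\qquad
H_\theta(dx)=\frac{e^{-\theta x}}{\varphi(\theta)}H(dx),\qquad
a(\theta)=\int x\,H_\theta(dx)\:.
\]
The laws $H_\theta$ decrease stochastically, the function $a=-(\log\varphi)'$ is
continuous and nonincreasing, and $a(0)=1/\lambda>\kappa$. Let
\[
\theta_*=\inf\{\theta: a(\theta)\leq\kappa\}\in(0,\infty]\:.
\]
If $\theta_*<\infty$, set $H_*=H_{\theta_*}$, which has mean $\kappa$. If
$\theta_*=\infty$, let $H_*$ be the limit of $H_\theta$ as $\theta\to\infty$. It is the
point mass at the minimum $d$ of the support of $H$, and $d\geq\kappa$.

The next result provides a queue with the original service law and with the gap law
$H_*$. We keep the letters $I,\sigma,\delta$ for its variables, and we use the
convention $Y_j^{k+1}=+\infty$.

\begin{prop}\label{pr-tilt}
There exists a stationary sequence $(Y_j,I_j,\sigma_j,\delta_j)_{j\in\Z}$, with
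$0=Y_j^1\leq\dots\leq Y_j^k<\infty$ and $0\leq I_j<\infty$, which has the following
properties.
\begin{itemize}
\item[(a)] Set $\Delta_j=\min(I_j+\sigma_j,Y_j^2)$. Then
$Y_{j+1}=\sort(I_j+\sigma_j,Y_j^2,\dots,Y_j^k)-\Delta_j$. Moreover $\delta_j=\Delta_j$
if $T=D$, and $\delta_j=\Delta_j+I_{j+1}-I_j$ if $T=B$.
\item[(b)] The variable $\sigma_j$ has law $G$ and is independent of
$(Y_i,I_i,\sigma_{i-1})_{i\leq j}$.
\item[(c)] The $\delta_j$ are i.i.d.\ with law $H_*$.
\item[(d)] If $\theta_*<\infty$, then $I_j=0$ almost surely.
\end{itemize}
\end{prop}

\begin{proof}
For $n\geq 1$ and a finite $\theta\in(0,\theta_*]$, define a probability $\Q$ on the
original queue by
\[
\frac{d\Q}{d\p}=\prod_{\ell\geq 1}\frac{e^{-t_\ell\delta_{-\ell}}}{\varphi(t_\ell)},
\qquad t_\ell=\Big(\theta-\frac1n\Big(\log\frac{\ell}{n}\Big)^{+}\Big)^{+}\:.
\]
Only finitely many $t_\ell$ are nonzero. Under $\Q$ the gaps are independent, their laws
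lie stochastically between $H_*$ and $H$, and $\delta_{-n},\dots,\delta_{-1}$ have law
$H_\theta$. The tilt is switched on slowly so that it does not favor very long services
begun before $T_{-n}$. The constants $C,c>0$ below may change from line to line, but
depend neither on $n$ nor on $\theta$.

\medskip\noindent\emph{Step 1. Long services remain rare.} We claim that
\begin{equation}\label{eq-tail}
\Q\{\sigma_{-\ell}>x\}\leq e^{\ell/(\lambda n)}\,\bar G(x),\qquad \ell\geq 1,\ x\geq 0\:.
\end{equation}
Define $\Q^\ell$ like $\Q$, with $t_j$ replaced by $t_\ell$ for $j<\ell$. Its density is
the product of $e^{-t_\ell T_0}$ and an $\cF_{-\ell}$-measurable variable. It is therefore
a nonincreasing function of $\sigma_{-\ell}$ when the arrivals and the other services are
fixed. A nonincreasing and a nondecreasing function of one real variable are negatively
correlated, so $\Q^\ell\{\sigma_{-\ell}>x\}\leq\bar G(x)$. For $j<\ell$ we have
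$0\leq t_j-t_\ell\leq n^{-1}\log(\ell/j)$. As $a\leq 1/\lambda$, this gives
\[
\frac{d\Q}{d\Q^\ell}\leq\prod_{j<\ell}\frac{\varphi(t_\ell)}{\varphi(t_j)}
\leq\exp\Big(\frac1{\lambda n}\sum_{j<\ell}\log\frac{\ell}{j}\Big)
\leq e^{\ell/(\lambda n)}\:,
\]
and \eqref{eq-tail} follows.

\medskip\noindent\emph{Step 2. Fresh services would keep up with the output.} Let
$\sigma'_{-n},\dots,\sigma'_{-1}$ be i.i.d.\ with law $G$ and independent of everything
else, under both $\p$ and $\Q$. Run \eqref{eq-kw} from $V_{-n}$ with the same arrivals and
these new services, and let $T'_0$ be the resulting value of $T_0$. We claim that
\begin{equation}\label{eq-fresh}
\varepsilon_n:=\sup_\theta\frac1n\,\E_\Q(T'_0-T_0)^+\longrightarrow 0\:.
\end{equation}
Fix $0<\varepsilon<\kappa/2$ and set
\[
\alpha_\ell=(\sigma_{-\ell}-\varepsilon\ell)^+,\qquad
\beta_\ell=\big(T_{k-\ell}-T_0+(\kappa-\varepsilon)\ell\big)^+\:.
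\]
By \eqref{eq-tail} and Lemma~\ref{le-exp}, for $n$ large we have
$\E_\Q\alpha_\ell\leq Ce^{-c\ell}$ for all $\ell\geq 1$. Since $H_*$ has mean at least
$\kappa$, Chernoff's bound gives $\E_\Q\beta_\ell\leq Ce^{-c\ell}$ for $\ell\geq k$. For
$0\leq\ell<k$, we have $\E_\Q\beta_\ell\leq k(\kappa+1/\lambda)$. By \eqref{eq-inter},
\begin{align*}
A_{-\ell}-T_0&\leq-(\kappa-\varepsilon)\ell+\beta_\ell\:,\\
V_{-n}^k-T_0=\max_{\ell>n}(B_{-\ell}+\sigma_{-\ell}-T_0)
&\leq-(\kappa-2\varepsilon)n+\sum_{\ell>n}(\alpha_\ell+\beta_\ell)\:.
\end{align*}
Lemma~\ref{le-bound}, applied to the new services, now yields
\[
T'_0-T_0\leq 2\varepsilon n+\max_{1\leq\ell\leq n}\sigma'_{-\ell}
+\max_{0\leq\ell\leq n}\frac1k\sum_{j=1}^{\ell}(\sigma'_{-j}-m)
+\sum_{\ell>n}\alpha_\ell+\sum_{\ell\geq 0}\beta_\ell\:.
\]
All the terms on the right are nonnegative. The two maxima have mean $O(\sqrt n)$, since
$G$ has finite variance, and the two series have bounded mean. Letting $n\to\infty$ and
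then $\varepsilon\to 0$, we get \eqref{eq-fresh}.

\medskip\noindent\emph{Step 3. The services are almost unchanged.} From now on take
$\theta=\theta_n$, where $\theta_n=\theta_*$ if $\theta_*<\infty$, and otherwise
$\theta_n\to\infty$ so slowly that $\theta_n\varepsilon_n\to 0$. Under $\Q$ and given
$\cF_{-n}$, the vector $(\sigma_{-n},\dots,\sigma_{-1})$ has the density
\[
f=e^{-\theta_nT_0}\big/\E[e^{-\theta_nT'_0}\mid\cF_{-n}]
\]
with respect to $G^{\otimes n}$. By Jensen's inequality,
$\log f\leq\theta_n(\E[T'_0\mid\cF_{-n}]-T_0)$, hence
$\E_\Q\log f\leq n\theta_n\varepsilon_n$. Let $G_j$ be the law of $\sigma_j$ given $\cF_j$
under $\Q$. By the chain rule, $\E_\Q\log f$ is the sum over $-n\leq j<0$ of the mean
relative entropies of $G_j$ with respect to $G$. The inequalities of Pinsker and
Cauchy--Schwarz give
\begin{equation}\label{eq-tv}
\frac1n\sum_{j=-n}^{-1}\E_\Q\|G_j-G\|_{\mathrm{TV}}
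\leq\sqrt{\theta_n\varepsilon_n/2}\longrightarrow 0\:.
\end{equation}

\medskip\noindent\emph{Step 4. Passage to the limit.} Set
$\xi_j=(V_j-D_j,I_j,\sigma_j,\delta_j)$. Let us check that the laws of $\xi_j$ under $\Q$,
for $n$ large and $-n/2\leq j<0$, form a tight family. For $\delta_j$ and for
$I_j\leq T_{j+k}-T_{j-k}$, this follows from the domination of the gaps by $H$. For
$\sigma_j$ it follows from \eqref{eq-tail}. Next, by \eqref{eq-inter},
$V_j^k-D_j\leq\max_{u\geq 1}(\sigma_{j-u}+T_{j-u+k}-T_{j-k})$, so that
\[
\Q\{V_j^k-D_j>2x\}\leq\sum_{u\geq 1}\Q\Big\{\sigma_{j-u}>x+\frac{\kappa u}2\Big\}
+\sum_{u\geq 1}\Q\Big\{T_{j-u+k}-T_{j-k}>x-\frac{\kappa u}2\Big\}\:.
\]
By \eqref{eq-tail} with $\ell\leq n/2+u$, the first sum is at most $Ce^{-\gamma x}$ for $n$
large. In the second sum, each term tends to $0$ as $x\to\infty$, uniformly in $n$ and $j$,
and is at most $Ce^{-cu}$ by Chernoff's bound. This proves tightness.

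Let $J$ be independent and uniform on the integers of $[-n/2,0)$. A shift by one index
changes the law of $(\xi_{J+j})_{j\in\Z}$ by $O(1/n)$ in total variation. Hence these laws
are tight for the product topology, and any limit point is stationary. Choose one. The
relations (a) hold before the limit and define a closed set. Property (c) holds because
$H_{\theta_n}\to H_*$. To get (b), let $g$ be bounded and continuous, and let $\Phi_j$ be a
fixed bounded continuous function of $(V_i-D_i,I_i,\sigma_{i-1})_{j-p\leq i\leq j}$, for
some $p$. Since $\Phi_j$ is $\cF_j$-measurable, \eqref{eq-tv} implies
$\E_\Q[\Phi_J(g(\sigma_J)-\int g\,dG)]\to 0$, which is (b).

Finally, summing the coordinates in (a) gives $I_j+\sigma_j-k\delta_j=Z_{j+1}-Z_j$, where
$Z_j=|Y_j|$ if $T=D$, and $Z_j=|Y_j|-kI_j$ if $T=B$. Suppose $\theta_*<\infty$. Then
$\sigma_j$ and $k\delta_j$ have the same mean, so $N^{-1}\sum_{j=1}^NI_j\to 0$ in
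probability. The $I_j$ being nonnegative and stationary, they vanish.
\end{proof}

\section{The Law of the Services}\label{se-serv}

We keep the assumption of Section~\ref{se-tilt}, and we examine the sequence provided by
Proposition~\ref{pr-tilt}.

\begin{lem}\label{le-const}
If $T=D$ and $\theta_*=\infty$, then $G$ is a point mass.
\end{lem}

\begin{proof}
Here $\Delta_j=d>0$ for all $j$. Suppose that $G$ is not a point mass. We show by induction
on $i$ that $Y_j^i=(i-1)d$ almost surely for all $j$. This is true for $i=1$. Assume it for
some $i\leq k$. By (a), the $i$-th smallest of the numbers $I_j+\sigma_j,Y_j^2,\dots,Y_j^k$
equals $Y_{j+1}^i+d=id$. The $i-1$ numbers $Y_j^2,\dots,Y_j^i$ are less than $id$, so
\[
\min(I_j+\sigma_j,Y_j^{i+1})=id\:.
\]
On the event $\{Y_j^{i+1}>id\}$ we thus have $\sigma_j=id-I_j$. By (b), and since $G$ is not
a point mass, this event has probability zero. So $Y_j^{i+1}=id$. For $i=k$ this is absurd,
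because $Y_j^{k+1}=+\infty$.
\end{proof}

Now suppose that $\theta_*<\infty$, so that $I_j=0$ and $\delta_j=\Delta_j$. Let $\Pi$ be the
family of points $0,\delta_0,\delta_0+\delta_1,\dots$. By (c), it is a renewal process of law
$H_*$. By (a), it lists the instants at which $k$ servers complete their services, when they
first become free at $Y_0^1,\dots,Y_0^k$ and then work without rest. By (b), each new service
is independent of the past. Hence, given $Y_0$, the process $\Pi$ is the superposition of $k$
independent renewal processes of law $G$, started at $Y_0^1,\dots,Y_0^k$. For $k=1$, this says
that
\begin{equation}\label{eq-one}
G=H_{\theta_*}\:.
\end{equation}

\begin{lem}\label{le-super}
Let $k\geq 2$ and $\theta_*<\infty$. Then either $G$ and $H$ are exponential, or there exists
$h>0$ such that $G$ has support $h\N^*$ and $H$ has support $(h/k)\N^*$.
\end{lem}

\begin{proof}
At most $k$ points of $\Pi$ can coincide. So $H_*(\{0\})=0$, and $\Pi$ has in fact no multiple
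point. Set $\nu=1/m$, and let $U=\sum_{n\geq 1}G^{\star n}$ and
$U_*=\sum_{n\geq 1}H_*^{\star n}$ be the renewal measures. For $f$ and $g$ continuous with
compact support in $(0,\infty)$ and $(0,\infty)^2$, consider
\begin{equation}\label{eq-count}
\frac1{k\nu t}\,\E\sum_{x<y,\ x\leq t}f(y-x),\qquad
\frac1{k\nu t}\,\E\sum_{x<y<z,\ x\leq t}g(y-x,z-y)\:,
\end{equation}
where $x,y,z$ run over $\Pi$. As $t\to\infty$, they converge to $\int f\,dU_*$ and
$\int g\,d(U_*\otimes U_*)$. We compute the limits a second time, conditionally on $Y_0$, by
distinguishing which points belong to the same server. The mean number of points of a server
in a unit interval is bounded uniformly in the interval and in $Y_0$, so dominated convergence
applies.

\smallskip\noindent\emph{Non-arithmetic case.} By Blackwell's renewal theorem, the mean measure
of each server, seen from $x$, converges vaguely to $\nu\,\Leb$ as $x\to\infty$. We obtain
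\begin{align*}
U_*&=U+(k-1)\nu\,\Leb\:,\\
U_*\otimes U_*&=U\otimes U+(k-1)\nu\,(U\otimes\Leb+\Leb\otimes U+W)
+(k-1)(k-2)\nu^2\,\Leb\otimes\Leb\:.
\end{align*}
Here $\int g\,dW=\int U(dw)\int_0^wg(u,w-u)\,du$ accounts for the triples in which $x$ and $z$
belong to one server and $y$ to another. Substituting the first identity in the second gives
$W=\nu\,\Leb\otimes\Leb$. Taking images under $(u,v)\mapsto u+v$, we get
$wU(dw)=\nu w\,dw$. So $U=\nu\,\Leb$ and $U_*=k\nu\,\Leb$. Hence $G$ and $H_*$ are exponential,
and so is $H$, which is an exponential tilt of $H_*$.

\smallskip\noindent\emph{Arithmetic case.} Let $h$ be the span of $G$. The points of each server
lie in one class modulo $h$. By the discrete renewal theorem, a distant site of this class is
occupied with probability tending to $p=h/m$. Since $\Pi$ has no multiple point, the $k$ classes
are distinct. So the random walk with step law $H_*$ on $\R/h\Z$ visits exactly $k$ points,
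almost surely.

Let $\Gamma$ be the closed semigroup generated by the support of its steps. It is a subgroup,
since $\R/h\Z$ is compact. The walk stays in $\Gamma$, and with positive probability it passes
near each of any finitely many given points of $\Gamma$. Therefore $\Gamma$ has exactly $k$
elements, and $H_*$ is carried by $(h/k)\N^*$.

Take $h/k$ as the unit of time. Each class of integers modulo $k$ then belongs to exactly one
server. Counting pairs in \eqref{eq-count} gives $U_*(\{n\})=p$ if $n\notin k\Z$, and
$U_*(\{n\})=U(\{n\})$ if $n\in k\N^*$. For $n\in k\N^*$, counting the triples $(x,x+1,x+n)$ gives
\[
p\,U(\{n\})=U_*(\{1\})\,U_*(\{n-1\})=p^2\:.
\]
So $G$ and $H_*$ are geometric with parameter $p$, on $h\N^*$ and $(h/k)\N^*$ respectively. The
law $H$ is not a point mass, because $a(\theta_*)<a(0)$, and it has the same support as $H_*$.
Hence $p<1$, and the supports are as stated.
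\end{proof}

The second alternative does occur for servers which never rest: $k$ geometric servers with
evenly spaced phases produce a Bernoulli process. To exclude it, we return to the original queue
and use its stability.

\begin{lem}\label{le-lattice}
Let $k\geq 2$, and let $G$ have support $h\N^*$. Then the gaps of $(D_n)_n$ cannot all belong to
$(h/k)\N^*$ almost surely.
\end{lem}

\begin{proof}
Suppose they do. Then the exit times are distinct, and congruent modulo $h/k$. Every element of
$h\N^*$ is an atom of $G$. So, almost surely, this property survives every replacement of finitely
many services by elements of $h\N^*$. We work with such a realization, and we first show that for
all $n$,
\begin{equation}\label{eq-phase}
V_n^1,\dots,V_n^k\ \text{are distinct modulo }h,\qquad I_n\in h\Z,\qquad V_n^2\geq A_n\:.
\end{equation}
Lengthening the service which ends at $V_n^i$ increases this entry of $V_n$ and leaves the others
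unchanged, since that server has received no further customer numbered less than $n$. Two entries
congruent modulo $h$ could thus be made equal, which proves the first assertion. Consequently both
$V_n$ and $V_{n+1}$ contain one element of each of the $k$ available classes modulo $h$. This
forces $B_n+\sigma_n\equiv D_n$, that is $I_n\in h\Z$. If we had $V_n^2<A_n$, then lengthening
sufficiently the service which ends at $V_n^1$ would change $I_n$ from $A_n-V_n^1$ to $A_n-V_n^2$.
Both numbers would be in $h\Z$, contradicting the first assertion.

Now set $\sigma_j=h$ for all $j\geq 0$. Each $V_n$ is affected by finitely many of these changes, so
\eqref{eq-phase} still holds. We have $I_n>0$ for infinitely many $n\geq 0$. Indeed, \eqref{eq-basic}
would otherwise give $\limsup D_n/n\leq h/k\leq\kappa<1/\lambda$, whereas $D_{n+k}\geq A_n$.

Take $n$ with $I_n>0$, so large that $V_n^2=B_j+h$ for some $0\leq j<n$. By \eqref{eq-phase},
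$V_n^2\geq A_n\geq D_n+h$ and $V_n^2\neq D_n+h$. So $B_j>D_n>D_j$, and in particular $B_j=A_j$. The
customer who leaves at $D_n$ began service before $B_j$, hence has a number less than $j$. Thus
$D_n$ is a coordinate of $V_j$, different from $D_j$. We get $V_j^2\leq D_n<A_j$, which contradicts
\eqref{eq-phase}.
\end{proof}

Putting together \eqref{eq-one} and the three lemmas, we obtain:

\begin{thm}\label{th-serv}
Suppose that the departure process is a renewal process of law $H$, and that $G$ is not a point
mass. If $k=1$, then $G=H_\theta$ for some $\theta\in(0,\infty)$. If $k\geq 2$, then $G$ and $H$ are
exponential.
\end{thm}

\section{The Law of the Arrivals}\label{se-arr}

In this section, \emph{we assume that the services are exponential and that the departure process is
Poisson}. We choose the unit of time so that $m=1$, hence $\lambda<k$, and we work with the
time-stationary version of the queue. Let $Q_t$ be the number of customers present at time $t$. Let
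$X(t)$ be $Q_0$ plus the number of arrivals in $(0,t]$. By stationarity,
\begin{equation}\label{eq-int}
\p\{X(t+s)>X(t)\}\leq\lambda s\:.
\end{equation}
Set $r(q)=\min(q^+,k)$ and $F(q)=r(1)\cdots r(q)$, with $F(0)=1$.

The services are memoryless and independent of the arrivals. So, given the whole path $X$, the number
$N(t)$ of departures in $(0,t]$ is a pure birth process with rate $r(X(t)-N(t))$. Let
$\Sigma_n(t)=\{0\leq t_1\leq\dots\leq t_n\leq t\}$. Given $X$, the density for the departures in $(0,t]$
to be exactly $\bt=(t_1,\dots,t_n)\in\Sigma_n(t)$ is
\[
w_\bt(t)=\prod_{i=1}^nr\big(X(t_i)-i+1\big)\;
\exp\Big(-\int_0^tr\big(X(u)-\#\{i:t_i\leq u\}\big)\,du\Big)\:.
\]
It is bounded by $k^n$, and vanishes unless $X(t)\geq n$. Our assumption reads
\begin{equation}\label{eq-poisson}
\E\,w_\bt(t)=\lambda^ne^{-\lambda t}\:.
\end{equation}
This holds for every $\bt\in\Sigma_n(t)$, ties included, because both sides are continuous in $\bt$ by
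\eqref{eq-int}. We are going to split \eqref{eq-poisson} according to the value of $X(t)$, and then to
invert it.

Define the sequence $p_\bt(t)\in\ell^1(\N)$, and two operators on sequences, by
\[
p_\bt(t)(q)=\E[w_\bt(t);\,X(t)=n+q],\qquad Lv(q)=r(q+1)v(q+1),\qquad Sv(x)=\sum_{q=0}^xv(q)\:.
\]
Let $\bt^j$ be obtained by appending $j$ copies of $t$ to $\bt$. Then $p_{\bt^j}(t)=L^jp_\bt(t)$. Let $\pi$
be the probability on $\N$ proportional to $\lambda^q/F(q)$. It satisfies $L\pi=\lambda\pi$. Applying
\eqref{eq-poisson} to every $\bt^j$, we get
\begin{equation}\label{eq-null}
v_\bt(t):=p_\bt(t)-\lambda^ne^{-\lambda t}\pi\ \in\
\cN:=\Big\{v\in\ell^1(\N):\ \sum_qL^jv(q)=0\ \text{for all }j\geq 0\Big\}\:.
\end{equation}
We allow complex sequences in $\cN$, and we set $\cM=S\cN$. The space $\cN$ is stable under $L$. It need not
be trivial when $k\geq 3$, and this is what makes the next two lemmas necessary.

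\begin{lem}\label{le-alg}
Set $c_i=(k-i)/i!>0$ for $0\leq i<k$.
\begin{itemize}
\item[(i)] The spaces $\cN$ and $\cM$ are finite-dimensional, and contain no nonzero sequence of finite support.
\item[(ii)] Every $y\in\cM$ satisfies $\sum_{i<k}c_ik^iy(x+i)=0$ for $x\geq k-1$.
\item[(iii)] The space $\cM$ contains no eigenvector of $L$.
\end{itemize}
\end{lem}

\begin{proof}
Let $v\in\cN$ and $\hat v(q)=F(q)v(q)$. The $j$-th condition in \eqref{eq-null} is
$\sum_{i\geq 0}\hat v(j+i)/F(i)=0$. Multiply it by $k$ and subtract the next one. We get
\begin{equation}\label{eq-rec}
\sum_{i=0}^{k-1}c_i\,\hat v(j+i)=0,\qquad j\geq 0\:.
\end{equation}
This recurrence can be solved forward and backward, which proves (i). For $x\geq k-1$ we have
$F(x+i)=k^iF(x)$. So $v$ satisfies the relation in (ii), and so does $Sv(x)=-\sum_{u\geq 1}v(x+u)$.

Suppose that $y=Sv$ is an eigenvector, with eigenvalue $\zeta$. Up to a factor, $y(x)=\zeta^x/F(x)$. We have
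$\zeta\neq 0$ by (i), and $\zeta\neq k$ because $y(x)\to 0$. Now $\hat v(0)=1$, and
$\hat v(x)=\zeta^{x-1}(\zeta-k)$ for $x\geq k$. By \eqref{eq-rec}, $\sum_ic_i\zeta^i=0$. Solving
\eqref{eq-rec} backward then gives $\hat v(0)=1-k/\zeta$, a contradiction.
\end{proof}

\begin{lem}\label{le-split}
For all $n$, $t$ and $\bt\in\Sigma_n(t)$, we have $p_\bt(t)=\lambda^ne^{-\lambda t}\pi$.
\end{lem}

\begin{proof}
Fix $\bt$ and $t$, and write $p=p_\bt(t)$. For $s>0$, $b\geq 1$ and $j,q,x\in\N$, set
\begin{align*}
K_b^s(q)&=\frac1s\,\E[w_\bt(t);\,X(t)=n+q,\ X(t+s)-X(t)\geq b]\:,\\
y_j^s(x)&=\sum_{q=0}^xL^jK^s_{x-q+1}(q)-L^{j+1}p(x)\:.
\end{align*}
By \eqref{eq-int}, $0\leq K_b^s(q)\leq\lambda k^n$. The weight $w_{\bt^j}(t+s)$ is $w_{\bt^j}(t)$ multiplied by
a factor $1+O(s)$. This factor is $1-s\,r(X(t)-n-j)+O(s^2)$ if there is no arrival in $(t,t+s]$. Using
\eqref{eq-int} again, we obtain
\[
Sp_{\bt^j}(t+s)(x)=SL^jp(x)-s\sum_{q=0}^xL^jK^s_{x-q+1}(q)-s\sum_{q=0}^xr(q)L^jp(q)+O(s^2)\:.
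\]
The last sum equals $SL^{j+1}p(x)-L^{j+1}p(x)$. Hence, coordinate by coordinate,
\begin{equation}\label{eq-der}
\frac1s\big(Sp_{\bt^j}(t+s)-Sp_{\bt^j}(t)\big)+SL^{j+1}p=-y_j^s+O(s)\:.
\end{equation}
By \eqref{eq-null}, the left-hand side is the sum of an element of $\cM$ and of $O(s)\,S\pi$.

Any sequence $s\to 0$ has a subsequence along which all the $K_b^s(q)$ converge. Denote the limits by $K_b(q)$
and $y_j(x)$. A finite-dimensional space is closed under pointwise convergence, so $y_j\in\cM$. From the
definition of $y_j$, we compute
\begin{equation}\label{eq-pos}
Ly_j(x)-y_{j+1}(x)=\sum_{q=0}^x\big(r(x+1)-r(q)\big)\,L^jK_{x-q+2}(q)\:,
\end{equation}
and every term on the right is nonnegative. For $x\geq k-1$, the left-hand side is $ky_j(x+1)-y_{j+1}(x)$. It
satisfies the relation of Lemma~\ref{le-alg}(ii), whose coefficients are positive. Therefore
\begin{equation}\label{eq-zero}
ky_j(x+1)=y_{j+1}(x),\qquad x\geq k-1,\ j\geq 0\:.
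\end{equation}
In particular the term $q=x=k-1$ in \eqref{eq-pos} vanishes, so $K_2(k-1+j)=0$ for all $j$. Since
$K_b\leq K_2$ for $b\geq 2$, the right-hand side of \eqref{eq-pos} is identically zero when $j\geq k-1$. The
span of the $y_j$, $j\geq k-1$, is thus a subspace of $\cM$ which is stable under $L$. By
Lemma~\ref{le-alg}(iii) it is trivial. If $y_{j+1}=0$, then $y_j$ has finite support by \eqref{eq-zero}, so
$y_j=0$. By descending induction, $y_0=0$.

This holds for every subsequential limit. So \eqref{eq-der} with $j=0$ shows that the continuous function
$t\mapsto p_\bt(t)$ has the right derivative $-Lp_\bt(t)$, coordinate by coordinate. Consequently $v_\bt$ solves
$v'=-Lv$ in the finite-dimensional space $\cN$. Appending a departure applies $L$, so
\[
v_\bt(t)=L^ne^{-tL}v,\qquad\text{where }v=v_\emptyset(0)\in\cN\:.
\]
By \eqref{eq-poisson}, $\|v_\bt(t)\|_1\leq 2\lambda^ne^{-\lambda t}$. Suppose that $v$ has a nonzero component
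in a generalized eigenspace of $L$ on $\cN$, with eigenvalue $\zeta$. Taking $t=0$ and $n\to\infty$ gives
$|\zeta|\leq\lambda$. Taking $n=0$ and $t\to\infty$ gives $\mathrm{Re}\,\zeta\geq\lambda$. So $\zeta=\lambda$.
But the eigenvectors of $L$ for $\lambda$ are the multiples of $\pi$, and $\pi\notin\cN$. Hence $v=0$.
\end{proof}

A path $X$ on $[0,t]$ with $X(t)=n$ is encoded by the point $a\in\Sigma_n(t)$ given by
$a_i=\inf\{u\geq 0:X(u)\geq i\}$. For such a path we write $w(\bt,a)$ instead of $w_\bt(t)$. This quantity does
not depend on $t$, and vanishes unless $a_i\leq t_i$ for all $i$.

\begin{lem}\label{le-inj}
Let $\eta$ be a finite signed measure on $\Sigma_n(t)$ such that $\int w(\bt,a)\,\eta(da)=0$ for all
$\bt\in\Sigma_n(t)$. Then $\eta=0$.
\end{lem}

\begin{proof}
We use induction on $n$, for all $t$ at once, the case $n=0$ being trivial. Let us show, for $b=1,\dots,n$
successively, that $\eta$ is carried by $\{a_{n-b+1}=\dots=a_n\}$. There is nothing to prove for $b=1$. Assume
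it for some $b<n$, and write $a'=(a_1,\dots,a_{n-b})$. Let $0\leq u\leq z\leq t$ and $\bs\in\Sigma_{n-b}(u)$, and
let $\bt$ be $\bs$ followed by $b$ copies of $z$. On the carrier of $\eta$,
\[
e^{r(b)z}\,w(\bt,a)=F(b)\,\psi(\bs,a)\,e^{r(b)\max(a_n,s_{n-b})}\,\one_{\{a_n\leq z\}}\:,
\]
where $\psi(\bs,a)=w_\bs(s_{n-b})$ does not depend on $z$, and equals $w(\bs,a')$ if $a_n>u$. Integrate this
identity and take the difference between two values $u\leq z'<z$. We get
\[
\int w(\bs,a')\,e^{r(b)a_n}\,\one_{\{a_{n-b}\leq u,\ z'<a_n\leq z\}}\,\eta(da)=0,
\qquad\bs\in\Sigma_{n-b}(u)\:.
\]
By the induction hypothesis for $n-b$, the image under $a\mapsto a'$ of the measure
$e^{r(b)a_n}\one_{\{a_{n-b}\leq u,\ z'<a_n\leq z\}}\,\eta$ is zero. Since $z'$ and $z$ are arbitrary and
$(a',a_n)$ determines $a$, the restriction of $\eta$ to $\{a_{n-b}\leq u<a_n\}$ is zero. Letting $u$ run over the
rationals proves the assertion for $b+1$.

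Finally, for $b=n$, the choice $\bt=(z,\dots,z)$ gives $\int e^{r(n)a_n}\one_{\{a_n\leq z\}}\,\eta(da)=0$ for all
$z\in[0,t]$. So $\eta=0$.
\end{proof}

By Lemma~\ref{le-split}, $\E[w_\bt(t);\,X(t)=n]=\lambda^ne^{-\lambda t}\pi(0)$. By Burke's Theorem, the M/M/$k$
queue with the same rates satisfies the assumption of this section, hence the same identity. Apply
Lemma~\ref{le-inj} to the difference of the two laws of $X$ on $\{X(t)=n\}$. As $n$ and $t$ are arbitrary, these
laws are equal. We have proved:

\begin{thm}\label{th-arr}
If the services are exponential and the departure process is Poisson, then the arrival process is Poisson.
\end{thm}

\section{The Converse to Burke's Theorem}

\begin{thm}\label{main}
Consider a stable FIFO queue in equilibrium with $1\leq k<\infty$ servers, as in Section~\ref{se-model}. The
services are i.i.d., positive and integrable, and the input is stationary, ergodic and independent of the services.
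\begin{itemize}
\item[(i)] The departure process is Poisson if and only if the services are exponential and the input is Poisson.
\item[(ii)] Let $k\geq 2$ and let the services be non-constant. The departure process is a renewal process if and
only if the services are exponential and the input is Poisson.
\end{itemize}
\end{thm}

\begin{proof}
Sufficiency is Burke's Theorem \cite{burk}. In (i), the law $H_\theta$ is exponential of parameter
$\lambda+\theta$, so $\theta_*<\infty$. Then $G$ is exponential, by \eqref{eq-one} if $k=1$ and by
Lemma~\ref{le-super} if $k\geq 2$. Theorem~\ref{th-arr} completes the proof of (i). Theorem~\ref{th-serv} reduces
(ii) to (i).
\end{proof}

Constant services are a real exception in (ii), and their renewal outputs are easy to list. If $\sigma_n=m$ for all
$n$, then $D_{n+k}\geq D_n+m$. So the law $H$ of a renewal output is carried by $[\kappa,\infty)$. Conversely, let
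$H$ be carried by $[\kappa,\infty)$, with a finite mean larger than $\kappa$. A renewal input of law $H$ never waits,
and leaves the queue translated by $m$.

Consider now finitely many stable queues of the above type in tandem, with possibly different numbers of servers and
different service laws. The external input is stationary and ergodic. This input and the service sequences of the
stations are mutually independent.

\begin{cor}\label{tandem}
The output of the tandem is Poisson if and only if the external input is Poisson and every station has exponential
services. If the last station has at least two servers and non-constant services, the same condition is necessary and
sufficient for the output to be a renewal process.
\end{cor}

\begin{proof}
The gaps of the input of each station are stationary, ergodic and independent of its services. Apply
Theorem~\ref{main} to the last station, then to the previous one, and so on.
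\end{proof}

We end with the beginnings of services. For the M/M/1 queue, the last assertion below is the observation made in
\cite{DM}.

\begin{cor}\label{begin}
In the setting of Theorem~\ref{main}, suppose that $(B_n)_n$ is a Poisson process. Then the services are exponential
and the input is not Poisson. In particular, the beginnings of services of a stable M/GI/$k$ queue in equilibrium never
form a Poisson process.
\end{cor}

\begin{proof}
Apply Proposition~\ref{pr-tilt} with $T=B$. As before $\theta_*<\infty$, and \eqref{eq-one} or Lemma~\ref{le-super}
shows that $G$ is exponential, say of parameter $\mu$. If the input were Poisson, the queue would be M/M/$k$. In its
time-stationary version, the probability that no service begins in $(0,t]$ is
\[
\p\{Q_0<k\}\,e^{-\lambda t}
+\p\{Q_0=k\}\big(e^{-\lambda t}+e^{-k\mu t}-e^{-(\lambda+k\mu)t}\big)
+\p\{Q_0>k\}\,e^{-k\mu t}\:.
\]
As $t\to\infty$, this is equivalent to $\p\{Q_0\leq k\}\,e^{-\lambda t}$. It therefore differs from $e^{-\lambda t}$.
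\end{proof}

\paragraph{\bf Conclusion.}
For $k\geq 2$ and positive services, we have determined all the pairs consisting of a service law and a renewal output.
For $k=1$ we have only the necessary condition of Theorem~\ref{th-serv}, and we do not know which pairs $(H_\theta,H)$ are
realized by some dependent input. Services equal to zero are not covered either, since superpositions of Poisson streams
of geometric batches give another solution in Lemma~\ref{le-super}. Finally, the proof uses that the input does not depend
on the services and that the departures are monotone in the services. Networks with feedback and queues with losses would
therefore require a different argument.

\end{document}
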